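# A Threshold for Learning Monotone DNF under Nearly Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Monotone DNF with $t\le 2^{O(\sqrt{\log n})}$ terms are known to be learnable to constant accuracy in polynomial time under every constant-bounded product distribution. We determine how much of this survives, for statistical query algorithms, when the probability of each input is multiplied by an unknown factor between $1-\gamma$ and $1+\gamma$, where $\gamma\le 1/2$. The labels remain noise-free. For $t$ in this range, polynomial time is possible if and only if $\gamma\le(\log t)^{O(1)}/\sqrt t$. Above this threshold we find the optimal exponent of $n$ up to a constant factor. Already at $\gamma=t^{-0.49}$, read-once monotone DNF have complexity $n^{\Theta(\log t)}$, the same as arbitrary DNF. Likewise, for fixed $d$ and large $M\le n^{1/3}$, read-once monotone formulas of depth $d$ and size $M$ have complexity $n^{\Theta(\log^{d-1}M)}$ at $\gamma=M^{-0.49}$.

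## 1 Introduction

A *monotone DNF* is an OR of *terms*, each of which is an AND of unnegated variables. A formula is *read-once* if no variable occurs in it twice. Servedio [18] showed that monotone DNF with $2^{O(\sqrt{\log n})}$ terms over $n$ variables can be learned from random examples, to any constant accuracy, in polynomial time. He proved the same for small constant-depth circuits that compute monotone functions. The examples may come from any constant-bounded product distribution. Such a distribution can be very far from uniform, but its coordinates are exactly independent.

This paper asks how exact the independence has to be. We call a distribution $\mathcal D$ *$\gamma$-close* to a product distribution $\mathcal P$ if
$$(1-\gamma)\,\mathcal P(x)\le \mathcal D(x)\le(1+\gamma)\,\mathcal P(x)\qquad\text{for every }x\in\{0,1\}^n .$$
A perturbation of this kind barely changes the error of any hypothesis. We show that it can nevertheless remove the whole benefit of monotonicity, and we locate the value of $\gamma$ at which this begins.

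### 1.1 Previous Work

Under arbitrary distributions, monotone DNF are as hard to learn as general DNF [14]. Under the uniform distribution, general $t$-term DNF can be learned to constant accuracy in time $n^{O(\log t)}$ [19]. For monotone targets, Servedio [18] first finds the influential variables by a method of Bshouty and Tamon [5], which essentially replaces $n^{O(\log t)}$ by $\mathrm{poly}(n)\cdot t^{O(\log t)}$. Feldman [8] improved the dependence on the accuracy. Recent algorithms handle non-product distributions with known structure, such as decision tree distributions [2] and graphical models [6, 10].

Most known learning algorithms can be expressed in Kearns's statistical query (SQ) model [13]. In this model there are superpolynomial lower bounds under the uniform distribution for monotone formulas of depth three [9] and, by recent work of Foroughmand-Araabi and Goliaei [11], for monotone DNF. These bounds necessarily concern parameters outside the polynomial-time range of [18].

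The closest earlier work is that of Dachman-Soled, Feldman, Tan, Wan and Wimmer [7]; see [12] for a Gaussian analogue. They showed that the $t$-term Tribes DNF is close in $L_1$ to a bounded function with no Fourier coefficients of degree below $\Omega(\log t/\log\log t)$. This gives an SQ lower bound of $n^{\Omega(\log t/\log\log t)}$ for *agnostic* learning, where an adversary corrupts the labels. It gives no lower bound when the labels are correct.

### 1.2 Our Results

For $t\ge3$ and $0\le\gamma\le 1/2$ let
$$L=\ln t,\qquad \ell=\max\{1,\ln(\gamma^2t)\},\qquad R=R(t,\gamma)=\frac{\ell}{\ln(eL/\ell)}. \tag{1}$$
We have $R=O(1)$ exactly when $\gamma\le(\log t)^{O(1)}/\sqrt t$. We have $R=\Theta(\log t)$ when $\gamma\ge t^{-1/2+\delta}$ for a constant $\delta>0$.

Our main result is that $R$ is the right exponent of $n$. Suppose that $t\le n^{1/3}$ and that $R$ exceeds a suitable constant. Around every constant-bounded product distribution we prove an SQ lower bound of $n^{\Omega(R)}$. It holds for read-once targets, and even for weak learning (Theorem 6). In the other direction, we give an SQ algorithm that learns every monotone $t$-term DNF to constant accuracy in time $n^{O(1+R)}\,t^{O(\log t)}$ (Theorem 12). The two exponents match up to a constant factor throughout the range $t\le2^{O(\sqrt{\log n})}$ of [18]. In particular, at any fixed $\gamma>0$, polynomial-time SQ algorithms can handle only a constant number of terms.

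For read-once monotone formulas of fixed depth $d\ge3$ and size $M\le n^{1/3}$, define $\ell$ and $R$ with $M$ in place of $t$. We prove an SQ lower bound of $n^{\Omega(R\,\ell^{d-2})}$ once $\gamma^2M$ exceeds a fixed power of $\log M$ (Theorem 7). For $\gamma\ge M^{-1/2+\delta}$ this matches the upper bound for circuits with no monotonicity at all. For $\gamma\le c/\sqrt{M\log M}$, where $c$ is a small constant, the polynomial-time results of [18] survive (Theorem 14). We do not determine the exponent for $d\ge 3$ between these two ranges.

The lower bounds come from reweighting $\mathcal P$ so that the label is exactly independent of every small set of variables. Under the uniform distribution this also strengthens the structural result of [7]: the degree for Tribes becomes $\Omega(\log t)$, and the closeness becomes pointwise. It is essential that $\mathcal D$ is unknown, since a learner that could evaluate $\mathcal D(x)/\mathcal P(x)$ could undo the reweighting.

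The algorithm needs a new way to find variables, because a perturbation of size $O(\log t/\sqrt t)$ can erase all correlations between the label and single variables. A variable that lies in few terms is pivotal only on a union of few subcubes. We use this to amplify its influence by a nonnegative polynomial of low degree.

Section 2 fixes the model and notation. Section 3 proves the lower bounds and Section 4 gives the algorithms.

## 2 Preliminaries

Boolean functions map $\{0,1\}^n$ to $\{-1,1\}$, with $1$ meaning true. Circuits have AND and OR gates of unbounded fan-in and negations only at the inputs. Size is the number of gates.

A product distribution $\mathcal P$ is *$\beta$-bounded* if every $\mu_i=\Pr[x_i=1]$ lies in $[1/\beta,1-1/\beta]$. We fix constants $\beta\ge3$, $d\ge2$ and $0<\epsilon<1/2$. All other constants may depend on these, and $n$ is sufficiently large. Throughout, $\mathcal P$ is $\beta$-bounded, and expectations and norms refer to $\mathcal P$ unless marked otherwise. The *density* of $\mathcal D$ is $h=\mathcal D/\mathcal P$, so $\gamma$-closeness means $|h-1|\le\gamma$.

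In the notation of (1), put $X=eL/\ell$. Then
$$X\ge e,\qquad X^R=e^{\ell},\qquad R\le \ell\le L,\qquad L/R\le X^2. \tag{2}$$
Also, $R$ changes by at most a constant factor when $\ell$ and $L$ do.

### 2.1 The Learning Model

A *statistical query* is a function $q:\{0,1\}^n\times\{-1,1\}\to[-1,1]$ together with a tolerance $\tau$. Any number within $\tau$ of $E_{\mathcal D}[q(x,f(x))]$ is a valid answer, where $f$ is the target. An algorithm has *complexity $T$* if it makes at most $T$ queries, each of tolerance at least $1/T$. Our running time bounds also bound the complexity, so sampling turns our algorithms into PAC algorithms with polynomial overhead.

An algorithm *learns a class within $\gamma$ of $\mathcal P$* if the following holds for every $f$ in the class, every $\mathcal D$ that is $\gamma$-close to $\mathcal P$, and all valid answers. With probability at least $2/3$ it outputs a hypothesis $g$ with $\Pr_{\mathcal D}[g\ne f]\le\epsilon$. The algorithm is given $\beta$, $\gamma$ and the size parameters of the class. Our lower bounds allow it to know $\mathcal P$ as well. Our algorithms do not need to know $\mathcal P$.

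### 2.2 Fourier Analysis under Product Distributions

Let $\sigma_i=\sqrt{\mu_i(1-\mu_i)}\ge1/\beta$, let $\phi_i=(x_i-\mu_i)/\sigma_i$, and let $\phi_A=\prod_{i\in A}\phi_i$. The $\phi_A$ form an orthonormal basis. We write $\hat v(A)=E[v\phi_A]$, and $v^{\le r}$ for the part of $v$ of degree at most $r$.

The *noise stability* of $v$ is
$$\mathrm{Stab}_\rho(v)=\sum_A\rho^{|A|}\hat v(A)^2=E[v(x)v(x')],$$
where $x'$ keeps each coordinate of $x$ with probability $\rho$ and resamples it otherwise. For $0<\rho\le1$ its square root is a norm bounded by $\|v\|_2$, and
$$\|v^{\le2r}\|_2\le\rho^{-r}\,\mathrm{Stab}_\rho(v)^{1/2}. \tag{3}$$
We use the case $q=4$ of the General Hypercontractivity Theorem in [17, Chapter 10].

**Fact 1** *Let $K=3\sqrt\beta$. Every polynomial $p$ of degree at most $r$ satisfies $\|p^2\|_2\le K^r\|p\|_2^2$. Every function $v$ satisfies $\mathrm{Stab}_{1/K}(v)\le\|v\|_{4/3}^2$.*

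For Boolean $f$ let $\Delta_if=(f|_{x_i=1}-f|_{x_i=0})/2$. The variable $i$ is *pivotal* where $\Delta_if\ne0$. Its *influence* is $I_i(f)=E|\Delta_if|$, and
$$\sum_{A\ni i}\hat f(A)^2=4\sigma_i^2I_i(f)\le I_i(f). \tag{4}$$
If $f$ is monotone then $\Delta_if\in\{0,1\}$. In that case, for every $Q\ge0$ that does not depend on $x_i$,
$$E[\Delta_if\cdot Q]=\frac{E[f\phi_iQ]}{2\sigma_i}\le\beta\,E[f\phi_iQ]. \tag{5}$$

## 3 Lower Bounds under Nearly Product Distributions

### 3.1 Hiding Relevant Variables

We say that a density $h$ *hides $f$ to order $r$* if, for both $b\in\{-1,1\}$, the function $h\mathbf 1_{f=b}-\frac12$ has no nonzero Fourier coefficient of degree at most $r$. Equivalently, the label is a fair coin and, given the label, any $r$ variables are distributed exactly as under $\mathcal P$.

The first lemma is a version of the standard argument of [3, 7].

**Lemma 2** *Let $\gamma\le 1/2$. Suppose that for every set $S$ of $\lfloor\sqrt n\rfloor$ variables there are a Boolean function $f_S$ and a density $h_S$, both depending only on $S$, such that $|h_S-1|\le\gamma$ and $h_S$ hides $f_S$ to order $r$. Then for every SQ algorithm of complexity $n^{r/8}$ there are a pair $(f_S,h_S)$ and valid answers for which, with probability at least $1-4/\sqrt n$, the hypothesis has error at least $\frac12-n^{-r/8}$.*

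**Proof:** Let $E_0$ denote expectation over $x\sim\mathcal P$ and an independent fair sign $y$. Relative to this distribution, a labeled example for $S$ has density $H_S(x,y)=2h_S(x)\mathbf 1_{f_S(x)=y}$. The function $H_S-1$ has squared norm $2E[h_S^2]-1\le2$. It lies in the span of the orthonormal functions $\phi_A$ and $y\phi_A$ with $A\subseteq S$ and $|A|>r$.

A uniformly random $S$ contains a given set of more than $r$ variables with probability at most $n^{-(r+1)/2}$. By Cauchy–Schwarz and Parseval, every fixed query $q$ therefore satisfies
$$E_S\Big[\big(E_0[H_Sq]-E_0[q]\big)^2\Big]\le2n^{-(r+1)/2}.$$

Let $T=n^{r/8}$. Fix the algorithm's random bits and answer each query $q$ by $E_0[q]$. This determines at most $T$ queries and a hypothesis $g$, none of which depends on $S$. Add the query $y\,g(x)$, whose $E_0$-mean is zero. By Markov's inequality, all these answers are within $1/T$ of the truth, except with probability at most $2(T+1)T^2n^{-(r+1)/2}\le4/\sqrt n$ over $S$.

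Outside this event, the oracle that answers $E_0[q]$ whenever that answer is valid leads the algorithm to output $g$, and $g$ has correlation at most $1/T$ with the label. Averaging over the random bits and fixing $S$ finishes the proof. ∎

The next lemma turns approximate hiding into exact hiding by a small multiplicative change. Duality was combined with hypercontractivity to construct distributions of limited independence by Austrin and Håstad [1]. A one-dimensional moment correction of a similar kind appears in [11].

**Lemma 3** *Let $f$ be Boolean and let $h_0$ take values in $[0,2]$. Suppose that $\|(h_0\mathbf 1_{f=b}-\frac12)^{\le2r}\|_2\le\theta$ for both $b$, and that $\eta=12K^r\theta\le1$. Then some density $h$ with $|h-h_0|\le\eta h_0$ hides $f$ to order $r$.*

**Proof:** Fix $b$ and let $u=h_0\mathbf 1_{f=b}$. Let $p$ have degree at most $r$ and $\|p\|_2=1$. Since $p^2$ has degree at most $2r$, Fact 1 gives
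$$E[up^2]\ge\tfrac12-\theta K^r\ge\tfrac14,\qquad E[up^4]\le2K^{2r}.$$
Hölder's inequality gives $E[up^2]\le E[u|p|]^{2/3}E[up^4]^{1/3}$, and hence $E[u|p|]\ge1/(12K^r)$.

Consider the linear functional $\Lambda(p)=E[(\frac12-u)p]$ on polynomials of degree at most $r$. By the last bound,
$$|\Lambda(p)|\le\theta\|p\|_2\le\eta\,E[u|p|].$$
By Hahn–Banach, $\Lambda$ extends to all functions $v$ with $|\Lambda(v)|\le\eta E[u|v|]$. Write the extension as $\Lambda(v)=E[z_bv]$. Taking $v$ to be the indicator of a point shows that $|z_b|\le\eta u$ everywhere.

Let $h=h_0+z_1+z_{-1}$. Then $|h-h_0|\le\eta h_0$, so $h\ge0$. Moreover $E[h\mathbf 1_{f=b}\,p]=\frac12E[p]$ for both $b$ and all $p$ of degree at most $r$. The case $p=1$ shows that $h$ is a density. ∎

We always apply Lemma 3 on the cube of the variables in use, so $h$ depends on no others.

### 3.2 Monotone $t$-term DNF

Our hard function is Tribes, adapted to the biases of $\mathcal P$. Under the uniform distribution the following stability calculation is well known [16].

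**Lemma 4** *Let $m\ge6$. On any given set of $O(m\log m)$ variables, with a large enough implied constant, there is a read-once monotone DNF $g$ with at most $\beta m$ terms such that $|\Pr[g=1]-\frac12|\le1/m$ and*
$$\mathrm{Stab}_\rho(g/2)\le m^{\beta\rho-1}\qquad\text{for }0\le\rho\le1/\beta.$$
*There is also a read-once monotone CNF with these properties.*

**Proof:** Form a term $T$ by adding fresh variables until its probability $p_T$ is at most $1/m$. Then $p_T>1/(\beta m)$, and $T$ has at most $\beta\ln m+1$ variables. Keep adding such terms as long as $\pi=\prod_T(1-p_T)$ stays at least $\frac12$. At the end we have $\frac12\le\pi\le\frac12+\frac1m$ and $\sum_Tp_T\le\ln2$. In particular there are at most $\beta m$ terms.

Let $q_T$ be the probability that $x$ and its noisy copy $x'$ both satisfy $T$. Since $1+\rho(1-\mu_i)/\mu_i\le e^{\beta\rho(1-\mu_i)}\le\mu_i^{-\beta\rho}$, we have
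$$q_T=p_T^2\prod_{i\in T}\Big(1+\rho\,\frac{1-\mu_i}{\mu_i}\Big)\le p_T^{2-\beta\rho}\le p_T\,m^{\beta\rho-1}.$$
The terms are independent and $g/2=\frac12-\mathbf 1_{g=-1}$. Therefore
$$\mathrm{Stab}_\rho(g/2)=\prod_T(1-2p_T+q_T)-\prod_T(1-2p_T+p_T^2)+(\pi-\tfrac12)^2\le\sum_Tq_T+m^{-2}\le m^{\beta\rho-1}.$$
For the CNF, apply the construction to the complemented variables and negate the output. ∎

**Lemma 5** *There is a constant $c>0$ such that, whenever $r=\lfloor cR(t,\gamma)\rfloor\ge1$, the DNF $g$ of Lemma 4 with $m=t/\beta$ is hidden to order $r$ by a density $h$ with $|h-1|\le\gamma$.*

**Proof:** The condition $r\ge1$ forces $L\ge\ell\ge1/c$. For small $c$ we thus have $e^\ell=\gamma^2t$, $m\ge6$ and $2r\le\ln m$.

Note that $\mathbf 1_{g=b}-\frac12=bg/2$. By (3) and Lemma 4 with $\rho=2r/(\beta\ln m)$,
$$\|(g/2)^{\le2r}\|_2\le\theta:=\Big(\frac{e\beta L}{2r}\Big)^r\sqrt{\beta/t}.$$
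With $C=6e\beta^{3/2}K$ this gives $12K^r\theta\le(CL/r)^r/\sqrt t$. The function $z\mapsto(CL/z)^z$ increases on $(0,L]$. So by (2), if $c$ is small enough,
$$(CL/r)^r\le(CX^2/c)^{cR}\le X^{c(2+\ln(C/c))R}\le X^{R/2}=\gamma\sqrt t.$$
Lemma 3 with $h_0=1$ now applies with $\eta\le\gamma$. ∎

When $t\le n^{1/3}$, this construction fits inside any set of $\lfloor\sqrt n\rfloor$ variables. Lemma 2 then yields our first lower bound.

**Theorem 6** *There are constants $c,C>0$ such that the following holds. Let $3\le t\le n^{1/3}$, $\gamma\le1/2$ and $R=R(t,\gamma)\ge C$. For every $\beta$-bounded product distribution $\mathcal P$, no SQ algorithm of complexity $n^{cR}$ learns read-once monotone DNF with at most $t$ terms within $\gamma$ of $\mathcal P$. This remains true if the error is only required to be below $\frac12-n^{-cR}$.*

### 3.3 Constant-Depth Monotone Formulas

We raise the order of hiding by composition, which was also used for amplification in [7]. Reweighting every inner function separately would multiply many errors together. Instead we leave the inner functions alone and apply Lemma 3 once per level.

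Let $d\ge3$ and $M\ge3$. Suppose that $\Gamma=\gamma^2M\ge(\ln M)^C$ for a large constant $C$, which forces $M$ to be large. Write $\ell=\ln\Gamma$ and $R=R(M,\gamma)$, so that $R\ge C/2$. Set
$$t=\lfloor M/\sqrt\Gamma\rfloor,\qquad m=\Gamma^{1/(5d)},\qquad\rho_0=\frac1{\beta\ln M},\qquad\rho_1=\frac1{2\beta}.$$
For large $C$ we have
$$5m^{-1/2}\le\rho_0\,m^{-1/4},\qquad24\,m^{-1/16}\le\frac1{3d}. \tag{6}$$

Let $k_2=O(t\log t)$ be the number of variables needed in Lemma 5, and let $k_{j+1}=k_j\lfloor m^2\rfloor$. We prove the following claim by induction on $j=2,\dots,d$. For *every* $\beta$-bounded product distribution on $k_j$ variables, there are a read-once monotone formula $F$, with $j$ alternating levels and an OR at the top, and a density $h$ such that:

1. $h$ hides $F$ to an order $r_j\ge1$ with $r_j=\Omega(R\,\ell^{j-2})$;
2. $|h-1|\le\gamma\big(\frac12+\frac{j-2}{2d}\big)$;
3. $\mathrm{Stab}_{\rho_0}(F/2)\le\gamma^2$.

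For $j=2$ apply Lemma 5 with parameters $t$ and $\gamma/2$. Since $t\ge\sqrt M$ and $(\gamma/2)^2t=\Theta(\sqrt\Gamma)$, we have $R(t,\gamma/2)=\Theta(R)$. This gives properties 1 and 2. Lemma 4 gives $\mathrm{Stab}_{\rho_0}(F/2)\le e\beta/t\le\gamma^2$.

For the inductive step, split $k_{j+1}$ variables into $k_j$ blocks of size $\lfloor m^2\rfloor$. On block $i$ let $g_i$ be the function of Lemma 4 with parameter $m$. Take the CNF if $j$ is even and the DNF if $j$ is odd. The outputs of the $g_i$, read as bits, are independent with biases in $[\frac13,\frac23]$, so their distribution is $\beta$-bounded. Let $F$ and $h$ be given by the claim for this distribution, and write $g=(g_1,\dots,g_{k_j})$. After merging adjacent gates of the same type, $F\circ g$ has $j+1$ alternating levels.

Let $\tilde g_i$ be $g_i$ normalized to mean zero and variance one. For any function $v$ of the outputs we have $v\circ g=\sum_A\hat v(A)\prod_{i\in A}\tilde g_i$. The summands have disjoint Fourier supports, so
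$$\mathrm{Stab}_\rho(v\circ g)=\sum_A\hat v(A)^2\prod_{i\in A}\mathrm{Stab}_\rho(\tilde g_i). \tag{7}$$
Since $\mathrm{Stab}_{\rho_0}(\tilde g_i)\le\rho_0$, property 3 passes from $F$ to $F\circ g$.

Now let $v=h\mathbf 1_{F=b}-\frac12=bF/2+(h-1)\mathbf 1_{F=b}$. Properties 2 and 3 give $\mathrm{Stab}_{\rho_0}(v)\le4\gamma^2$. By property 1, $v$ has no coefficients of degree at most $r_j$. By Lemma 4, the bound $\mathrm{Var}(g_i)\ge8/9$, and (6),
$$\mathrm{Stab}_{\rho_1}(\tilde g_i)\le5m^{-1/2}\le\rho_0m^{-1/4}.$$
Hence (7) gives $\mathrm{Stab}_{\rho_1}(v\circ g)\le4\gamma^2m^{-r_j/4}$. Put
$$r_{j+1}=\Big\lfloor\frac{r_j\ln m}{16\ln(2\beta K)}\Big\rfloor=\Omega(r_j\ell).$$
By (3), Lemma 3 applies to $F\circ g$ and $h_0=h\circ g$ at order $r_{j+1}$, with
$$\eta=24\gamma\,(2\beta K)^{r_{j+1}}m^{-r_j/8}\le24\gamma\,m^{-r_j/16}\le\frac\gamma{3d}.$$
Since $h_0\le3/2$, the new density differs from $h_0$ by at most $\gamma/(2d)$. This completes the induction.

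The final formula has at most $k_d=O(M\Gamma^{-1/10}\log M)\le M$ variables. It is read-once and all its fan-ins are at least two, so it has at most $M$ gates. Together with Lemma 2, this proves the following.

**Theorem 7** *For each fixed $d\ge3$ there are constants $c,C>0$ such that the following holds. Let $3\le M\le n^{1/3}$, $\gamma\le1/2$ and $\gamma^2M\ge(\ln M)^C$, and put*
$$r=c\,R(M,\gamma)\,\big(\ln(\gamma^2M)\big)^{d-2}.$$
*For every $\beta$-bounded product distribution $\mathcal P$, no SQ algorithm of complexity $n^r$ learns read-once monotone formulas of depth $d$ and size at most $M$ within $\gamma$ of $\mathcal P$. This remains true if the error is only required to be below $\frac12-n^{-r}$.*

## 4 Learning under Nearly Product Distributions

As in [18], we first find a set $V$ of variables and then fit a low-degree polynomial on $V$. We write
$$\mathrm{out}(V)=\sum_{A\not\subseteq V}\hat f(A)^2 .$$
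Sections 4.1 to 4.3 show how to make $\mathrm{out}(V)$ small. They assume that $\mathcal P$ is known, but they use only the weaker closeness condition $\|h-1\|_2\le\gamma\le1$. Section 4.4 removes the need to know $\mathcal P$ and completes the algorithm.

### 4.1 Identifying Relevant Variables

The procedure `HeavySets`$(r,\tau)$ has two steps.

- For every $A$ with $|A|\le r$, estimate $\widehat{hf}(A)=E_{\mathcal D}[f\phi_A]$ to within $\tau$.
- Output the union $V$ of the sets whose estimate has absolute value at least $2\tau$.

Since $|\phi_A|\le\beta^r$, this takes time $n^{O(r)}\mathrm{poly}(1/\tau)$. Since $\|hf\|_2^2\le2$, Parseval gives $|V|\le2r/\tau^2$. The set $V$ may contain irrelevant variables, which does no harm.

Every $A\not\subseteq V$ with $|A|\le r$ has $|\widehat{hf}(A)|\le3\tau$. If $Q$ is a linear combination of $\phi_A$ for at most $N$ such sets, it follows that
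$$E[fQ]=E[hfQ]-E[(h-1)fQ]\le\big(3\tau\sqrt N+\gamma\big)\|Q\|_2. \tag{8}$$
We will choose $Q$ so that the left side dominates the total influence of the missed variables. The polynomial $Q$ is used only in the analysis.

### 4.2 Variables of a Monotone $t$-term DNF

Short terms need separate treatment. The proof of the next lemma adapts an argument of Lovett, Wu and Zhang [15] from terms to variables.

**Lemma 8** *If $g$ is a monotone DNF whose terms have at most $w$ variables, then $\sum_i\sqrt{I_i(g)}\le2w(1+K\beta)^w$.*

**Proof:** Let $\alpha$ be a random restriction that independently fixes each variable with probability $1/K$, to a value drawn from its marginal, and otherwise leaves it free. Order the terms. Call a term *useful* if it is the first satisfied term on some completion of $\alpha$.

Given $\alpha$ and a useful term $T$, obtain $\alpha'$ by setting the $j$ free variables of $T$ to 1. Every completion of $\alpha$ that satisfies $T$ is a completion of $\alpha'$. So $T$ is the first term whose variables are all fixed to 1 by $\alpha'$. The pair $(\alpha,T)$ is thus determined by $\alpha'$ and a $j$-element subset of $\{1,\dots,w\}$. Also $\Pr[\alpha]\le(K\beta)^j\Pr[\alpha']$. Hence the expected number of useful terms is at most $(1+K\beta)^w$.

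Let $Z_i=E[\Delta_ig\mid\alpha]$, which does not depend on how $\alpha$ treats $x_i$. If $Z_i>0$ and $x_i$ is free, then $i$ belongs to a useful term. Since $x_i$ is free with probability at least $\frac12$,
$$\sum_i\Pr[Z_i>0]\le2w(1+K\beta)^w.$$
Finally $E[Z_i]=I_i(g)$, while Fact 1 gives $E[Z_i^2]=\mathrm{Stab}_{1/K}(\Delta_ig)\le I_i(g)^{3/2}$. By Cauchy–Schwarz, $\Pr[Z_i>0]\ge\sqrt{I_i(g)}$. ∎

**Lemma 9** *There is a constant $c_1>0$ such that the following holds for large $t$. Let $f$ be a monotone $t$-term DNF, let $1\le\ell\le c_1L$, and suppose that $\|h-1\|_2\le\gamma=\sqrt{e^\ell/t}$. Put $s=\lceil8R\rceil+6$ and $r=2s+1$. Then* `HeavySets`$(r,1/(3t^2))$ *outputs a set $V$ with $\mathrm{out}(V)=O(L^{-1/2})$.*

**Proof:** By (4) it suffices to bound $\sum_{i\notin V}I_i(f)$. We take $c_1\le1/2$, so that $1/t\le\gamma\le t^{-1/4}$. For $N\le t^2$, inequality (8) gives
$$E[fQ]\le2\gamma\|Q\|_2. \tag{9}$$
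With $Q=\phi_i$ and (5), this shows that $I_i(f)\le2\beta\gamma$ for every $i\notin V$.

Let $w=\lfloor L/(16\ln(1+K\beta))\rfloor$ and $W=\lceil3\beta L\rceil$. Call a term $T$ *short* if $|T|\le w$, *long* if $|T|>W$, and *medium* otherwise. When $i$ is pivotal, some term $T\ni i$ has all its other variables equal to 1. We then say that $i$ is pivotal *through* $T$. For each kind of term, we bound the sum over $i\notin V$ of the probability that $i$ is pivotal through a term of that kind.

*Long terms* contribute at most
$$\sum_{T\text{ long}}|T|\,e^{-(|T|-1)/\beta}\le tWe^{-(W-1)/\beta}=O(L/t^2).$$

*Short terms.* Let $g$ be the OR of the short terms. If $i$ is pivotal for $f$ through a short term, then it is also pivotal for $g$. This event has probability at most $\min\{I_i(f),I_i(g)\}\le\sqrt{2\beta\gamma\,I_i(g)}$. By Lemma 8 the total is at most
$$\sqrt{2\beta}\;t^{-1/8}\cdot2w\,t^{1/16}=O(L\,t^{-1/16}).$$

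*Medium terms.* For each medium $T$ and each $i\in T$, choose a set $B\subseteq T\setminus\{i\}$ of $w$ variables and put
$$Y_{T,i}=\frac1w\sum_{j\in B}\frac{x_j-\mu_j}{1-\mu_j}.$$
Then $Y_{T,i}=1$ whenever $i$ is pivotal through $T$. Hoeffding's inequality gives $\Pr[|Y_{T,i}|>a]\le2e^{-2wa^2/\beta^2}$. Integrating, we get $E[Y_{T,i}^{4s}]\le2\,(2s)!\,(\beta^2/2w)^{2s}$, and hence
$$\|Y_{T,i}^{2s}\|_2\le\kappa:=(\beta^2s/w)^s.$$
Since $s\le15\ell$ and $w=\Theta(L)$, we have $\beta^2s/w=O(1/X)$. As $X\ge e/c_1$, this is at most $X^{-1/2}$ when $c_1$ is small. By (2),
$$\kappa\le X^{-4R-3}=e^{-4\ell}\Big(\frac{\ell}{eL}\Big)^3\le e^{-\ell}L^{-3}. \tag{10}$$

Let $d_i$ be the number of medium terms containing $i$, so that $\sum_id_i\le tW$. If $d_i\kappa\ge1$, let $Q_i=1$. Otherwise let $Q_i=\sum_TY_{T,i}^{2s}$, summed over the medium terms containing $i$. In both cases $Q_i$ is nonnegative, does not depend on $x_i$, and is at least 1 whenever $i$ is pivotal through a medium term. Moreover
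$$\|Q_i\|_2^2\le\min\{1,d_i\kappa\}^2\le d_i\kappa.$$

Let $Q=\sum_{i\notin V}\phi_iQ_i$. Every set in the Fourier support of $\phi_iQ_i$ contains $i$ and has size at most $r$. So each set receives contributions from at most $r$ indices $i$, and
$$\|Q\|_2^2\le r\sum_i\|Q_i\|_2^2\le r\kappa tW.$$
The support of $Q$ has at most $tW2^w\le t^2$ sets, none contained in $V$. By (5), (9) and (10), medium terms contribute at most
$$\sum_{i\notin V}E[\Delta_if\cdot Q_i]\le\beta E[fQ]\le2\beta\sqrt{\gamma^2t\,\kappa\,rW}\le2\beta\sqrt{rW/L^3}.$$
Since $r$ and $W$ are $O(L)$, this is $O(L^{-1/2})$. ∎

### 4.3 Variables of a Small Circuit

For circuits we use only correlations with single variables.

**Lemma 10** *For every constant $\epsilon'\in(0,1)$ there is a constant $c>0$ such that the following holds. Let $f$ be a monotone function computed by a circuit of size $M\ge3$, and suppose that $\|h-1\|_2\le\gamma\le c/\sqrt{M\log M}$. Then* `HeavySets`$(1,c/(M\log M))$ *outputs a set $V$ with $\mathrm{out}(V)\le\epsilon'$.*

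**Proof:** Following [18], consider the gates that have literals of more than $\beta\ln(8M/\epsilon')$ distinct variables among their inputs. Replace each such AND by false and each such OR by true. This changes the output with probability at most $\epsilon'/8$. The new circuit depends on a set $J$ of $O(M\log M)$ variables, so $\mathrm{out}(J)\le\epsilon'/2$.

Applying (5) and (8) with $Q=\sum_{i\in J\setminus V}\phi_i$ gives, for small $c$,
$$\sum_{i\in J\setminus V}I_i(f)\le\beta\big(3\tau|J|+\gamma\sqrt{|J|}\big)\le\epsilon'/2.$$
A set that is not contained in $V$ either is not contained in $J$ or meets $J\setminus V$. The lemma now follows from (4). ∎

### 4.4 The Learning Algorithm

The second stage is least squares regression, which does not use monotonicity.

**Lemma 11** *Let $f$ be computed by a circuit of depth $d$ and size $M\ge3$, and let $|h-1|\le1/2$. Given $V$ with $\mathrm{out}(V)\le\epsilon/4$, an SQ algorithm that does not know $\mathcal P$ can achieve error $\epsilon$ in time $\mathrm{poly}(n)\cdot(|V|+2)^{O(\log^{d-1}M)}$.*

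**Proof:** Boppana [4] proved that such a circuit has total influence $O(\log^{d-1}M)$ under the uniform distribution. To transfer this bound, leave each $x_i$ free with probability $2/\beta$, fix it to 1 with probability $\mu_i-1/\beta$, and fix it to 0 otherwise. A uniform completion of this restriction is distributed as $\mathcal P$. The expected total influence of the restricted circuit is therefore $(2/\beta)\sum_iI_i(f)$, so $\sum_iI_i(f)=O(\log^{d-1}M)$.

By (4) and Markov's inequality, $f$ has Fourier weight at most $\epsilon/4$ above some degree $a=O(\log^{d-1}M)$. Hence some polynomial $p$ of degree at most $a$ in the variables of $V$ satisfies $E_{\mathcal D}[(f-p)^2]\le\frac32\cdot\frac\epsilon2$.

We solve the least squares problem over the $N\le(|V|+1)^a$ multilinear monomials of degree at most $a$ in these variables. The monomial coefficients of each $\phi_A$ with $|A|\le a$ have total absolute value at most $(2\beta)^a$. Also $E_{\mathcal D}[q^2]\ge\frac12\|q\|_2^2$ for every polynomial $q$. So the Gram matrix of the monomials under $\mathcal D$ has least eigenvalue at least $1/(2N(2\beta)^{2a})$.

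It is therefore enough to estimate the entries of the normal equations to an accuracy inverse polynomial in $N(2\beta)^a$. Solving the estimated equations gives a polynomial $p'$ with $E_{\mathcal D}[(f-p')^2]\le\epsilon$. We output $\mathrm{sign}(p')$. ∎

It remains to run the first stage without knowing $\mathcal P$. We describe this for DNF; for circuits, read $M$ for $t$. Estimate each $E_{\mathcal D}[x_i]$ to within $1/(t\sqrt n)$ and clip the estimate to $[1/\beta,1-1/\beta]$. Let $\mathcal P'$ be the product distribution with the resulting biases $\mu_i'$. Since $E_{\mathcal D}[x_i]-\mu_i=\sigma_i\hat h(\{i\})$, the Euclidean distance between $\mu$ and $\mu'$ is at most $\gamma+1/t$. The ratio $\omega=\mathcal P/\mathcal P'$ satisfies
$$E_{\mathcal P'}[\omega^2]=\prod_i\Big(1+\frac{(\mu_i-\mu_i')^2}{\mu_i'(1-\mu_i')}\Big)=1+O\big((\gamma+1/t)^2\big).$$
So the density $h\omega$ of $\mathcal D$ relative to $\mathcal P'$ is within $O(\gamma+1/t)$ of 1 in $L_2(\mathcal P')$.

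We may therefore apply Lemma 9 with $\mathcal P'$ in place of $\mathcal P$, after increasing $\ell$ by a constant. Likewise we may apply Lemma 10, for large $M$, after decreasing the constant in the bound on $\gamma$. Suppose the resulting set $V$ has $\mathrm{out}(V)\le\epsilon'$ under $\mathcal P'$. Then some Boolean function of the variables in $V$ differs from $f$ with probability at most $\epsilon'$ under $\mathcal P'$. By Cauchy–Schwarz this probability is $O(\sqrt{\epsilon'})$ under $\mathcal P$. For a small enough constant $\epsilon'$ we get $\mathrm{out}(V)\le\epsilon/4$ under $\mathcal P$, as Lemma 11 requires.

For a $t$-term DNF there are now two cases. If $t$ exceeds a suitable constant and the increased value of $\ell$ is at most $c_1L$, Lemma 9 finds a set $V$ of size $\mathrm{poly}(t)$ in time $n^{O(1+R)}\mathrm{poly}(t)$. Otherwise $\log t=O(1+R)$, and we let $V$ contain all $n$ variables. In both cases Lemma 11 with $d=2$ gives the following bound.

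**Theorem 12** *For all $t\ge3$ and $\gamma\le1/2$, an SQ algorithm learns monotone $t$-term DNF to constant error $\epsilon$, within $\gamma$ of any unknown $\beta$-bounded product distribution, in time $n^{O(1+R(t,\gamma))}\cdot t^{O(\log t)}$.*

In the range of [18] the second factor is polynomial in $n$, so Theorems 6 and 12 match.

**Corollary 13** *Let $3\le t\le2^{O(\sqrt{\log n})}$, let $\gamma\le1/2$, and let $\mathcal P$ be any $\beta$-bounded product distribution. Monotone $t$-term DNF can be learned to constant error within $\gamma$ of $\mathcal P$ by a polynomial-time SQ algorithm if and only if $\gamma\le(\log t)^{O(1)}/\sqrt t$. Whenever $R(t,\gamma)$ exceeds a suitable constant, the optimal SQ complexity and running time are both $n^{\Theta(R(t,\gamma))}$.*

For circuits we combine Lemmas 10 and 11. If $M$ is bounded, or if Lemma 10 does not apply, we again let $V$ contain all the variables.

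**Theorem 14** *Fix $d$ and $\epsilon$, and let $M\ge 3$ and $\gamma\le1/2$. Within $\gamma$ of any unknown $\beta$-bounded product distribution, an SQ algorithm learns circuits of depth $d$ and size $M$ in time $n^{O(\log^{d-1}M)}$. There is a constant $c>0$ such that, if the target is monotone and $\gamma\le c/\sqrt{M\log M}$, then time $\mathrm{poly}(n)\cdot M^{O(\log^{d-1}M)}$ suffices.*

Comparing this with Theorem 7 gives our last corollary.

**Corollary 15** *Fix $d\ge3$ and $\delta>0$. Let $M\to\infty$ with $M\le n^{1/3}$, and let $\gamma\le1/2$. Consider SQ learning of monotone functions computed by circuits of depth $d$ and size $M$, to constant error, within $\gamma$ of a $\beta$-bounded product distribution. There are constants $c,C>0$ such that:*

- *if $\gamma\le c/\sqrt{M\log M}$ and $M\le2^{O((\log n)^{1/d})}$, then polynomial time suffices;*
- *if $\gamma\ge(\log M)^C/\sqrt M$, then the complexity is superpolynomial;*
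- *if $\gamma\ge M^{-1/2+\delta}$, then the complexity is $n^{\Theta(\log^{d-1}M)}$.*

Thus depth two tolerates every fixed power of the logarithm in $\gamma\sqrt M$, whereas depth three does not.

## 5 Open Questions

Is the exponent of Theorem 7 optimal when $\gamma^2M$ is superpolylogarithmic but $M^{o(1)}$? A positive answer seems to require an analogue of Lemma 9 for deeper circuits. Our algorithms treat $\epsilon$ as a constant, and we do not know the best joint dependence on $\epsilon$ and $\gamma$.

Our lower bounds apply only to SQ algorithms. It would be interesting to obtain hardness for all polynomial-time algorithms, with correct labels and $\gamma=o(1)$, from the conjectured hardness of learning general juntas or sparse noisy parities.
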